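\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\title{A Short Exchange Proof for Maximin Shares Under Cardinality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Exchange Proof for Maximin Shares}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents with additive valuations who share a set of indivisible
goods. The goods are divided into categories, and each category limits how many
of its goods one agent may receive. Hummel and Hetland proved that, if the
limits allow all goods to be allocated, an allocation giving every agent at
least $n/(2n-1)$ of her \emph{maximin share} (MMS) can be found in polynomial
time. We give a short, self-contained proof of this theorem. Bag filling and its
invariants are replaced by a single move: an unsatisfied agent takes over a
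valuable bundle, after swapping one of its items for one of her own. The same
move gives short proofs of the known ratio $(2n-1)/n$ for chores and, when there
is only one category, of the known ratios $2n/(3n-1)$ for goods and
$(3n-1)/(2n)$ for chores.
\end{abstract}

\section{Introduction}

When indivisible items are shared, it may be impossible to give everyone a
proportional part of their value. A common substitute is the \emph{maximin
share} (MMS) \cite{Budish}, the value an agent can secure by forming the bundles
herself and accepting the worst one. Even this cannot always be given to all
agents at once \cite{KPW}, so the aim is usually to guarantee a fixed fraction
of it.

In applications, some bundles are also ruled out. A department that distributes
seats in courses may, for example, allow each student at most two seminars and
one laboratory course. Rules of this kind, which cap the number of items that a
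bundle takes from each category, are the \emph{cardinality constraints} of
Biswas and Barman \cite{BB}. For goods and additive valuations, they obtained
$1/3$ of the MMS in polynomial time, and the work of Li and Vetta \cite{LV}
raised this to $11/30$. The main theorem of Hummel and Hetland
\cite[Theorem~5]{HH} gives $n/(2n-1)$ for $n$ agents.

Their proof first orders and normalizes the instance. Valuable goods are then
removed by a general theorem on valid reductions, which pads each removed bundle
and rearranges the MMS partitions of the other agents. Finally, bundles are
built one at a time by bag filling. Because a bundle is final once it has been
handed out, the analysis must track both the value and the number of goods that
remain.

\subsection{Contributions}

We give a simpler proof of the same theorem, with the same ratio, in polynomial
time, and with every good allocated (Theorem~\ref{thm:main}). It occupies
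Sections~\ref{sec:ordered}--\ref{sec:main} and uses no outside results.

Our contribution is the exchange argument of Lemma~\ref{lem:exchange}. All
bundles are formed at the start, arbitrarily. If an agent is unsatisfied, then
by averaging some other bundle has value to spare. She takes that bundle, but
first trades one of its items for a worse one of her own. Her old bundle, now
improved, goes to the displaced agent, who does the same if she is unsatisfied.
In an ordered instance the agents agree on what an improvement is, so this soon
stops. There is no remaining value to track. Feasibility is automatic, since the
number of items from each category in a bundle never changes.

We keep two standard steps, ordering the instance and giving away single
valuable goods, and prove each in a few lines. By allocating leftover goods only
at the end, we avoid the general theorem on valid reductions.

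Sections~\ref{sec:uniform} and~\ref{sec:chores} are not needed for the main
theorem. They show that the same argument also yields the known guarantees for
a single category and for chores.

\subsection{Related Work}

Kinoshita and Igarashi \cite{KI} extended the theorem to categories that also
have lower quotas, again using padded reductions and bag filling. For a single
category, they sharpened the ratios $2/3$ and $3/2$ of \cite{HH} to $2n/(3n-1)$
and $(3n-1)/(2n)$. Their algorithm for goods swaps items among several bags and
maintains six invariants. Hummel \cite{Hummel} used envy-free matchings to give
a short proof that the ratio $n/(2n-1)$ is attainable in any hereditary set
system. That proof requires MMS partitions, which are NP-hard to find, and its
polynomial-time variant achieves $2/5$.

Ordered instances are due to Bouveret and Lema\^itre \cite{BL} and were adapted
to categories in \cite{HH}. Giving away single goods and recomputing the targets
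is the first phase of the unconstrained $1/2$-approximation of Amanatidis et
al.\ \cite{AMNS}. Allowing goods to be left over is the usual viewpoint for
hereditary set systems \cite{Hummel,LV}. For goods, our use of
Lemma~\ref{lem:exchange} could be replaced by the theorem of Biswas and Barman
\cite{BB} on envy-freeness up to one good. Its proof combines round robin with
envy-cycle elimination, and we need neither.

Swaps between a poor and a rich bundle were used for identical valuations in
\cite{BB}. They also drive the iterated swaps algorithm of Dror et al.\
\cite{DFS}, which is shown to terminate in special settings. There the envious
agent keeps the improved bundle, whereas here she takes the other one. Claiming
another agent's bundle less one item is familiar from work on envy-freeness up
to any good \cite{CGH}.

\section{Preliminaries}

An instance has a set $N=\{1,\dots,n\}$ of agents and a set $M$ of $m\ge1$
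items. Agent $i$ values a bundle $S\subseteq M$ at
$v_i(S)=\sum_{g\in S}v_{ig}$. The items are \emph{goods} if all $v_{ig}\ge0$,
and \emph{chores} if all $v_{ig}\le0$. They are partitioned into categories
$C_1,\dots,C_\ell$ with positive integer thresholds $k_1,\dots,k_\ell$. A bundle
is \emph{feasible} if it has at most $k_h$ items from each $C_h$. A
\emph{feasible allocation} is a partition $\langle A_1,\dots,A_n\rangle$ of $M$
into feasible bundles. One exists exactly when
\begin{equation}\label{eq:fit}
    |C_h|\le nk_h\qquad\text{for all }h.
\end{equation}

\begin{definition}
The \emph{maximin share} of agent $i$ is $\mu_i=\max_A\min_j v_i(A_j)$, where
$A$ ranges over the feasible allocations. A feasible allocation $A$ is an
\emph{$\alpha$-approximate MMS allocation} if $v_i(A_i)\ge\alpha\mu_i$ for
all~$i$.
\end{definition}

\noindent In the input, a threshold above $|C_h|$ can be lowered to $|C_h|$
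without effect. We may therefore assume that $K=\sum_h k_h$ is at most the
number of items in the input.

\section{Ordered Instances}\label{sec:ordered}

It is convenient to distribute turns to pick, which we call tickets, in place of
items. The construction does not require \eqref{eq:fit}.

\begin{definition}
Add dummy items of value $0$ until each $C_h$ has at least $nk_h$ items. The
\emph{tickets} of category $h$ are the pairs $(h,t)$ with $1\le t\le nk_h$. The
ticket $(h,t)$ has \emph{rank} $t$, and its value $w_i(h,t)$ to agent $i$ is
that of her $t$-th best item in $C_h$. A \emph{hand} is a set with exactly $k_h$
tickets of each category $h$. A \emph{deal} is a partition of the set $T$ of all
tickets into $n$ hands.
\end{definition}

\noindent We extend $w_i$ additively to sets of tickets. Within a category, a
ticket of smaller rank is at least as valuable to every agent.

\begin{lemma}\label{lem:pick}
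Let $H_1,\dots,H_n$ be disjoint sets, each with at most $k_h$ tickets of every
category $h$. Then disjoint feasible bundles with $v_i(A_i)\ge w_i(H_i)$ can be
found in polynomial time. If $H$ is a deal and \eqref{eq:fit} holds, the bundles
cover~$M$.
\end{lemma}

\begin{proof}
In each category, go through the held tickets by increasing rank, and let the
holder take her best remaining item in that category. When $(h,t)$ is used, at
most $t-1$ items of $C_h$ are gone, so one of her $t$ best is available. If $H$
is a deal and \eqref{eq:fit} holds, there are as many picks as items. Finally,
discard the dummies.
\qed
\end{proof}

\section{Reduced Instances}\label{sec:reduced}

Removing an agent can violate \eqref{eq:fit}, so we let goods be left over. A
\emph{partial allocation} consists of $n$ disjoint feasible bundles. For an
instance of goods, let $\bar\mu_i=\max_A\min_j v_i(A_j)$, where $A$ ranges over
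the partial allocations. This is defined with or without \eqref{eq:fit}, and
$\bar\mu_i\ge\mu_i$ when \eqref{eq:fit} holds.

\begin{lemma}\label{lem:partial}
Consider an instance of goods.
\begin{enumerate}
    \item[(i)] If \eqref{eq:fit} holds, any partial allocation can be extended
    to a feasible allocation in polynomial time, and no agent loses value.
    \item[(ii)] Removing one agent and one good does not decrease $\bar\mu_i$
    for any remaining agent~$i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) While a good of $C_h$ is left over, \eqref{eq:fit} implies that some bundle
has fewer than $k_h$ goods of $C_h$. Put the good there.
(ii) In a partial allocation attaining $\bar\mu_i$, at least $n-1$ bundles avoid
the removed good.
\qed
\end{proof}

\section{MMS Results under Cardinality Constraints}\label{sec:main}

Suppose that each agent $i$ has a target $\tau_i$. In a deal $H$, call her
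\emph{satisfied} if $w_i(H_i)\ge\tau_i$. Algorithm~\ref{alg:exchange} looks for
a deal that satisfies everyone. We write $X-a+b$ for
$(X\setminus\{a\})\cup\{b\}$.

\begin{algorithm}[ht]
\caption{Find a deal that satisfies every agent}\label{alg:exchange}
\textbf{Input:} Ticket values $w_i$ and numbers $\tau_i$, $d_i$ as in
Lemma~\ref{lem:exchange}\\
\textbf{Output:} A deal $H$ with $w_i(H_i)\ge\tau_i$ for all $i$
\begin{algorithmic}[1]
\State $H\gets$ any deal
\While{there is an unsatisfied agent $i$}
    \Repeat
        \State choose an agent $j$ with $w_i(H_j)>\tau_i+d_i$
        \State choose $a\in H_j$ and $b\in H_i$ of the same category with
               $w_i(a)>w_i(b)$
        \State $(H_i,\,H_j)\gets(H_j-a+b,\;H_i-b+a)$
        \State $i\gets j$
    \Until{$i$ is satisfied}
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:exchange}
Suppose that, for each agent $i$, any two tickets of the same category differ in
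value by at most $d_i\ge0$, and
\[
    w_i(T)\ge n\tau_i+(n-1)d_i .
\]
Then Algorithm~\ref{alg:exchange} satisfies every agent after at most $n^2K^2$
exchanges.
\end{lemma}

\begin{proof}
If $i$ is unsatisfied, she values the other $n-1$ hands at more than
$(n-1)(\tau_i+d_i)$ in total, so $j$ exists. She prefers $H_j$ to $H_i$, and the
two hands have equally many tickets of each category, so $a$ and $b$ exist. The
exchange produces a deal in which $i$ is satisfied, since
$w_i(H_j-a+b)\ge w_i(H_j)-d_i>\tau_i$.

Ticket $a$ has smaller rank than $b$. Hence the hand passed to $j$ has a smaller
sum of ranks than the hand that $i$ held. This sum is a positive integer no
larger than $nK^2$, so the inner loop ends within $nK^2$ exchanges.

An exchange satisfies $i$ and affects nobody else but $j$. The number of
unsatisfied agents therefore never grows, and it falls in the last exchange of
the inner loop, which leaves $j$ satisfied too. So the inner loop is entered at
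most $n$ times.
\qed
\end{proof}

\noindent The theorem of Hummel and Hetland follows by taking $d_i=\tau_i$.

\begin{theorem}\label{thm:main}
For any instance of goods with additive valuations that satisfies
\eqref{eq:fit}, an $(n/(2n-1))$-approximate MMS allocation exists and can be
computed in polynomial time.
\end{theorem}

\begin{proof}
Let $\alpha_n=n/(2n-1)$. By Lemma~\ref{lem:partial}(i), it is enough to find a
partial allocation with $v_i(A_i)\ge\alpha_n\bar\mu_i$ for all $i$. We do so by
induction on $n$, without assuming \eqref{eq:fit}. Set
\[
    \tau_i=\frac{w_i(T)}{2n-1}.
\]
A partial allocation uses at most $nk_h$ goods from each $C_h$. Thus
$n\bar\mu_i\le w_i(T)$, that is, $\tau_i\ge\alpha_n\bar\mu_i$.

If $v_{ig}\ge\tau_i$ for some agent $i$ and good $g$, give $\{g\}$ to $i$ and
remove both. The remaining agents, if any, receive enough by induction, because
of Lemma~\ref{lem:partial}(ii) and $\alpha_{n-1}\ge\alpha_n$.

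Otherwise, each agent $i$ values every ticket in $[0,\tau_i]$.
Lemma~\ref{lem:exchange} applies with $d_i=\tau_i$, and Lemma~\ref{lem:pick}
turns the resulting deal into a partial allocation with $v_i(A_i)\ge\tau_i$.

The targets are computed at most $n$ times, by sorting, and
Algorithm~\ref{alg:exchange} is run at most once. The total time is therefore
polynomial.
\qed
\end{proof}

\section{Uniform Matroid Constraints}\label{sec:uniform}

Now let there be a single category, with threshold $k$, and identify the tickets
with their ranks $1,\dots,nk$. An exchange costs less if we never move the most
valuable tickets. This can be arranged by letting the agents enter one at a
time.

\begin{lemma}\label{lem:marked}
For a single category, let $G$ be a deal with one marked ticket $e_s$ in each
hand $G_s$, where $e_1>\dots>e_n$. Let $U_s=G_1\cup\dots\cup G_s$. Suppose that,
for each agent $i$, any two unmarked tickets differ in value by at most
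$d_i\ge0$, and
\[
    w_i(U_s)\ge s\tau_i+(s-1)d_i\qquad\text{for }s=1,\dots,n.
\]
Then a deal that satisfies every agent can be found in polynomial time.
\end{lemma}

\begin{proof}
Suppose that agents $1,\dots,s-1$ are satisfied by hands that partition
$U_{s-1}$ and contain one marked ticket each. Give $G_s$ to agent $s$. If she is
unsatisfied, run the inner loop of Algorithm~\ref{alg:exchange} among these $s$
agents, starting with $i=s$ and choosing only unmarked $a$ and $b$.

Agent $j$ exists by averaging over $U_s$. The hand being passed on always
contains $e_s$, which is at least as valuable as the marked ticket of $H_j$. So
$i$ prefers the $k-1$ unmarked tickets of $H_j$ to her own, and unmarked $a$ and
$b$ exist. As in Lemma~\ref{lem:exchange}, each exchange satisfies $i$ and
lowers the sum of ranks of the hand being passed on. Within $nk^2$ exchanges,
all $s$ agents are thus satisfied. Do this for $s=1,\dots,n$.
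\qed
\end{proof}

\noindent Marking the $n$ best tickets gives the $2/3$ guarantee of \cite{HH},
in the sharper form of \cite{KI}. The proof is in the appendix.

\begin{theorem}\label{thm:single}
For any single-category instance of goods with additive valuations that
satisfies \eqref{eq:fit}, a $(2n/(3n-1))$-approximate MMS allocation exists and
can be computed in polynomial time.
\end{theorem}

\section{Fair Allocation of Chores}\label{sec:chores}

Lemmas~\ref{lem:pick}, \ref{lem:exchange} and~\ref{lem:marked} make no
assumption on the signs of the values. The guarantee of \cite{HH} for chores
therefore needs no separate algorithm.

\begin{theorem}\label{thm:chores}
For any instance of chores with additive valuations that satisfies
\eqref{eq:fit}, a $((2n-1)/n)$-approximate MMS allocation exists and can be
computed in polynomial time.
\end{theorem}

\begin{proof}
Let $d_i=\max_g|v_{ig}|$ and $\tau_i=(w_i(T)-(n-1)d_i)/n$. By
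Lemmas~\ref{lem:exchange} and~\ref{lem:pick}, we can find a feasible allocation
with $v_i(A_i)\ge\tau_i$. We have $w_i(T)=v_i(M)\ge n\mu_i$. Also
$-d_i\ge\mu_i$, since every allocation has a bundle containing the worst chore.
Hence $\tau_i\ge(2n-1)\mu_i/n$.
\qed
\end{proof}

\noindent For a single category, marking the $n$ worst tickets gives the ratio
of \cite{KI}, as shown in the appendix.

\begin{theorem}\label{thm:single-chores}
For any single-category instance of chores with additive valuations that
satisfies \eqref{eq:fit}, a $((3n-1)/(2n))$-approximate MMS allocation exists
and can be computed in polynomial time.
\end{theorem}

\section{Discussion}

We have derived four known approximation guarantees from one exchange argument.
No hand is final until the search stops, so the averaging step is always applied
to a known set of tickets. This is why no invariant on the remaining value is
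needed. The price is a weaker bound on the running time than the $O(nm\log m)$
of \cite{KI}. We have not treated lower quotas, or the other results of
\cite{HH}, such as the existence bound $\sqrt n/(2\sqrt n-1)$ and the
$1$-out-of-$(2n-1)$ guarantee.

\appendix

\section{Omitted Proof from Section~\ref{sec:uniform}}

The bounds on the MMS in this appendix and the removal of the pair $\{n,n+1\}$
come from \cite{HH}, and the initial deal for goods is that of \cite{KI}. We
include the arguments for completeness.

\begin{proof}[of Theorem~\ref{thm:single}]
Let $\beta_n=2n/(3n-1)$, which decreases with $n$. As in Theorem~\ref{thm:main},
we drop \eqref{eq:fit} and find, by induction on $n$, a partial allocation with
$v_i(A_i)\ge\beta_n\bar\mu_i$. By Lemma~\ref{lem:pick}, it is enough to give
each agent at most $k$ tickets with at least this total value.

Each agent $i$ has a deal $P^i$ in which every hand is worth at least
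$\bar\mu_i$ to her. To see this, take a partial allocation attaining
$\bar\mu_i$, replace its $t$-th best good by ticket $t$ for each $t$, and fill
up the hands with the unused tickets.

Let $G_s$ consist of the marked ticket $e_s=n-s+1$ and the tickets $t$ with
\[
    n+(s-1)(k-1)<t\le n+s(k-1).
\]
Then $U_s$ consists of the $sk$ best tickets outside $\{1,\dots,n-s\}$. At least
$s$ hands of $P^i$ avoid $\{1,\dots,n-s\}$, so $w_i(U_s)\ge s\bar\mu_i$.
Consequently,
\[
    \tau_i:=\min_{1\le s\le n}\frac{2w_i(U_s)}{3s-1}\ge\beta_n\bar\mu_i .
\]
If each agent $i$ values every unmarked ticket at no more than $\tau_i/2$, then
Lemma~\ref{lem:marked} applies with $d_i=\tau_i/2$, and we are done.

Otherwise $k\ge2$, and $w_i(n)\ge w_i(n+1)>\tau_i/2$ for some $i$. Give her the
tickets $n$ and $n+1$. If other agents remain, regard the other tickets as the
goods of a new instance for them, with threshold $k$. For each such agent $j$,
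some hand of $P^j$ contains two tickets $a,b\le n+1$. Discard that hand. Where
$n$ or $n+1$ occurs in the other hands, substitute distinct members of
$\{a,b\}\setminus\{n,n+1\}$. There are enough of these, and they are at least as
valuable. Thus $\bar\mu_j$ is no smaller in the new instance, and induction
applies. There are at most $n$ levels of recursion, each taking polynomial time.
\qed
\end{proof}

\section{Omitted Proof from Section~\ref{sec:chores}}

\begin{proof}[of Theorem~\ref{thm:single-chores}]
With the dummies there are exactly $nk$ items, and the ticket values of an agent
are a permutation of her item values. Filling up an allocation that attains
$\mu_i$ with dummies therefore gives a deal $P^i$ in which every hand is worth
at least $\mu_i$ to agent $i$.

Let $G_s$ consist of the marked ticket $e_s=nk-s+1$ and the tickets $t$ with
$(s-1)(k-1)<t\le s(k-1)$. Then $U_s$ consists of the $s$ worst and the $s(k-1)$
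best tickets. Some $s$ hands of $P^i$ together contain the $s$ worst tickets and
$s(k-1)$ others, so $w_i(U_s)\ge s\mu_i$.

Let $d_i=-w_i(nk-n)$ if $k\ge2$, and $d_i=0$ if $k=1$. The unmarked tickets have
values in $[-d_i,0]$. Moreover, $\mu_i\le-2d_i$. This is clear for $k=1$, and
for $k\ge2$ it holds because two of the $n+1$ worst tickets share a hand of
$P^i$. Since $\mu_i\le0$,
\[
    \tau_i:=\min_{1\le s\le n}\frac{w_i(U_s)-(s-1)d_i}{s}
    \ge\min_{1\le s\le n}\frac{3s-1}{2s}\,\mu_i
    =\frac{3n-1}{2n}\,\mu_i .
\]
Lemmas~\ref{lem:marked} and~\ref{lem:pick} now give, in polynomial time, a
feasible allocation with $v_i(A_i)\ge\tau_i$ for all $i$.
\qed
\end{proof}

\end{document}
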